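\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\SN}{SN}
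\DeclareMathOperator{\Cor}{Cor}

\title[Local Limits of Products Over Split Classical Groups]{Local Limits of Products Over Split Classical Groups and Parabolic Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the local limits of the singular numbers of products of i.i.d.\ random matrices in the general linear, symplectic and split orthogonal groups over a fixed non-archimedean local field, when the rank and the number of factors tend to infinity and space is not rescaled. The only assumption on the law of the factors is invariance under left and right multiplication by the group of integral points. The limits are classified by triples of L\'evy--Khintchine type, and we give a necessary and sufficient condition for convergence to each of them. The role of the Gaussian is played by systems of reflecting Poisson walks. For the general linear group these include Van Peski's reflecting Poisson sea. For the smallest singular numbers in types $B$, $C$ and $D$ they are three new processes, and we bound the rate of convergence to them in total variation. The proofs rest on an inequality, valid in every split reductive group, that compares singular numbers with a parabolic version of the corners studied by Shen.
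\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Asymptotic results}\label{subsec: asymptotic}

Products of random matrices over a non-archimedean field behave very differently according to whether the group is fixed or grows. In a fixed group, the singular numbers of a long product of invariant factors with finite second moment have Gaussian fluctuations. See Van Peski \cite{VP21} and Shen \cite{Shen24,Shen25}, and the earlier work of Parkinson \cite{Par} in the language of buildings. The argument of \cite{Shen25} covers every root system. It shows that the singular numbers stay close to the \emph{corners}, which come from the Iwasawa decomposition and form an ordinary random walk.

When the rank grows as well, neighbouring singular numbers can remain at bounded distance from one another, and the limits are discrete. For integral matrices in $\GL_n(\mathbb{Q}_p)$, Van Peski \cite{VPlocal,VPsea} found such a limit, the \emph{reflecting Poisson sea}, and proved convergence to it under a hypothesis on the coranks of the factors modulo $p$. This leaves two questions. What happens for the other root systems, whose Dynkin diagrams have an end that does not look like type $A$? And what are all the possible limits, if nothing beyond invariance is assumed? We answer both for the split classical groups. The following notation is used throughout.

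\begin{enumerate}
\item (Split reductive group) Let $F$ be a non-archimedean local field with ring of integers $\oo$, maximal ideal $\pp=\pi\oo$ and residue field of order $q$, and put $t=q^{-1}$. Let $G$ be a split connected reductive group over $\oo$, identified with its $F$-points, and let $K=G(\oo)$. Fix opposite Borel subgroups $B,B^-$. Let $N$ be the unipotent radical of $B$, let $\Delta$ be the set of simple roots, and let $W$ be the Weyl group. For a cocharacter $\la$ of the torus $B\cap B^-$ write $\pi_\la=\la(\pi)$.

The \emph{singular numbers} $\SN(A)$ of $A\in G$ are the dominant $\la$ with $A\in K\pi_\la K$. The \emph{corners} $\Cor(A)$ are the $\nu$ with $A\in N\pi_\nu K$. A random element of $G$ is \emph{bi-invariant} if its law is preserved by left and right multiplication by $K$.

\item (Five regimes) We label coordinates by a finite interval $I=[l,r]$ of integers with $r\ge2$, so that cocharacters are vectors in $\Z^I$, with standard basis $(e_j)$. The simple roots are the $e_{j+1}-e_j$, together with the extra root in the table. Thus singular numbers \emph{increase} with the label. The set $\I$ is the limit of $I$ as the rank grows.
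\begin{center}
\begin{tabular}{l|l|l|l|l|l}
regime & $I$ & $\I$ & group $G_I$ & extra root & dominant vectors\\ \hline
bulk & $[l,r]$, $l\le-1$ & $\Z$ & $\GL_{r-l+1}$ & none & $\la_l\le\dots\le\la_r$\\
edge & $[1,r]$ & $\Z_{\ge1}$ & $\GL_r$ & none & $\la_1\le\dots\le\la_r$\\
$B$ & $[1,r]$ & $\Z_{\ge1}$ & $\SO_{2r+1}$ & $e_1$ & $0\le\la_1\le\dots\le\la_r$\\
$C$ & $[1,r]$ & $\Z_{\ge1}$ & $\Sp_{2r}$ & $2e_1$ & $0\le\la_1\le\dots\le\la_r$\\
$D$ & $[1,r]$ & $\Z_{\ge1}$ & $\SO_{2r}$ & $e_1+e_2$ & $|\la_1|\le\la_2\le\dots\le\la_r$
\end{tabular}
\end{center}
We call $B$, $C$, $D$ the \emph{wall regimes}. The set of dominant vectors is denoted $\cS_I$.

\item (Windows) For $k\ge2$ let $X_k=\I\cap[1-k,k]$, $G_k=G_{X_k}$ and $\cS_k=\cS_{X_k}$. Indices of windows are always at least $2$. We write $\la|_k$ for the restriction of a vector to $X_k$, and use the same notation for marginals of measures. Let $\cS$ be the set of $\la\in\Z^\I$ with $\la|_k\in\cS_k$ for all $k$. Random vectors \emph{converge in law} to a random element of $\cS$ if their restrictions to each window do.
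\end{enumerate}

Total variation distance is denoted $\dtv$. A constant $C$ depends only on $q$ and may change from line to line. We first describe the processes that take the place of Brownian motion.

\begin{defi}\label{def: walk}
Let $c_+,c_-\ge0$, with $c_-=0$ outside the bulk regime. The \emph{reflecting walk} $\cR^k(\tau)$, $\tau\ge0$, is the following Markov chain on $\cS_k$, started at $0$. For each $j\in X_k$, the coordinate $\la_j$ increases by one at rate $c_+q^j$, and decreases by one at rate
\[
\begin{array}{c|c|c|c|c}
\text{bulk}&\text{edge}&B&C&D\\ \hline
c_-q^{1-j}&0&c_+q^{1-j}&c_+q^{-j}\ \text{if }\la_j>0,\quad c_+q^{1-j}\ \text{if }\la_j=0&c_+q^{2-j}
\end{array}
\]
After each jump the vector is replaced by the dominant element of its Weyl orbit.
\end{defi}

In the bulk and edge regimes with $c_-=0$, these are the dynamics of \cite{VPdbm,VPsea} with the labels reversed. In the wall regimes the particles move in both directions and interact with the origin.

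The effect of one factor on a window is measured by the position of its nearest nonzero singular number. For $\nu\in\cS_I$, let $b$ be the least $j\ge1$ with $\nu_j\ne0$, or $b=r+1$ if there is none. Put
\[
\phi^+(\nu)=q^{-b}-q^{-r-1}.
\]
In the bulk regime put $\phi^-(\nu)=\phi^+(\nu^*)$, where $\nu^*\in\cS_{[1-r,1-l]}$ is the mirror image $\nu^*_j=-\nu_{1-j}$. In the other regimes put $\phi^-=0$. Let $\phi=\phi^++\phi^-\le1$. The same definitions apply to $\nu\in\cS$, with $r=\infty$.

\begin{thm}[Universality at the wall]\label{thm: wall}
Fix a wall regime and take $c_+=1$. As $k\to\infty$, the walks $\cR^k$ converge in finite-dimensional distributions to a Markov process $\cR$ on $\cS$. Let $A_1,A_2,\ldots\in G_{[1,r]}$ be independent and bi-invariant, and put
\[
\la(s)=\SN(A_1\cdots A_s),\qquad\tau(s)=\sum_{u\le s}\E\,\phi(\SN(A_u)),\qquad\varepsilon(s)=\sum_{u\le s}\E\big[\phi(\SN(A_u))^2\big].
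\]
Then for all $2\le j\le r$ and all times $u_1\le\dots\le u_m$,
\[
\dtv\Big(\big(\la(u_a)|_j\big)_{a\le m},\ \big(\cR(\tau(u_a))|_j\big)_{a\le m}\Big)\le C\big(mq^j+\tau(u_m)\big)\big(\varepsilon(u_m)^{1/3}+q^{-r}\big).
\]
\end{thm}

\begin{example}
Suppose that each factor in $\Sp_{2r}(F)$ has exactly $h\ge1$ nonzero singular numbers, of any size. One unit of time for $\cR$ then corresponds to $q^{r+1}/(q^h-1)$ factors. For fixed $j$ and $m$, and on bounded intervals of this time, the error is $O(q^{-(r-h)/3})$.
\end{example}

Our main theorem lists all the limits. A \emph{triple} $(c_+,c_-,\Pi)$ consists of numbers $c_\pm$ as in Definition \ref{def: walk} and a measure $\Pi$ on $\cS\setminus\{0\}$ with $\int\phi\,d\Pi<\infty$. In Section \ref{sec: asymptotic} we attach to each triple a Markov process $\cL$ on $\cS$, started at $0$. For $\Pi=0$ it is the limit of the reflecting walks. In general one may picture a reflecting walk which is also multiplied, at rate $\Pi(d\nu)$, by an infinite matrix with singular numbers $\nu$.

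\begin{thm}[Classification of local limits]\label{thm: main}
Fix one of the five regimes. Let $I_n$ be intervals that eventually contain every window, and let $s_n\to\infty$ be integers. For each $n$ let $A^{(n)}_1,A^{(n)}_2,\ldots\in G_{I_n}$ be i.i.d.\ and bi-invariant. Put $\nu^{(n)}=\SN(A^{(n)}_1)$ and $\la^{(n)}(s)=\SN(A^{(n)}_1\cdots A^{(n)}_s)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\la^{(n)}(s_n)$ converges in law to a random element of $\cS$.
\item[(ii)] There is a triple $(c_+,c_-,\Pi)$ such that
\begin{align}
\sum_{\mu\in\cS_k\setminus\{0\}}\Big|s_n\PP\big(\nu^{(n)}|_k=\mu\big)-\Pi\big(\nu|_k=\mu\big)\Big|&\longrightarrow0\quad\text{for every }k,\label{eq: cond a}\\
s_n\E\,\phi^\pm(\nu^{(n)})&\longrightarrow c_\pm+\int\phi^\pm\,d\Pi.\label{eq: cond b}
\end{align}
\end{enumerate}
When they hold, for every $j$ the process $\tau\mapsto\la^{(n)}(\lfloor s_n\tau\rfloor)|_j$ converges to $\cL|_j$, in finite-dimensional distributions and in the Skorokhod topology. Every triple occurs for some such sequence, and the law of $\cL(1)$ determines the triple.
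\end{thm}

This has the form of the Gnedenko--Kolmogorov theorem for triangular arrays \cite{GK}, with $\phi(\nu)$ in place of $\min(x^2,1)$ and $c_\pm$ in place of the Gaussian variance. In particular, the limit is a reflecting walk \emph{if and only if} both sequences $s_n\E\phi^\pm(\nu^{(n)})$ converge and $s_n\PP(\nu^{(n)}|_k\ne0)\to0$ for all $k$.

\begin{example}
In a wall regime let $I_n=[1,n]$ and fix $a>0$. Let $\nu^{(n)}$ be the indicator vector $\mathbf 1_{\ge b}$, where $b\in[1,n]$ has probability $q^{ab}/Z_n$. If $a\ge1$, then $Z_n\E\phi\to\infty$, so the choice $s_n=\lfloor1/\E\phi\rfloor$ gives the limit $\cR$. If $a<1$, the choice $s_n=\lfloor Z_n\rfloor$ gives $c_+=0$ and $\Pi=\sum_{b\ge1}q^{ab}\delta_{\mathbf 1_{\ge b}}$. These limits are analogues of the stable laws.
\end{example}

The next result shows that no other limits arise at other positions, or from centering in type $A$.

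\begin{cor}\label{cor: away}
\begin{enumerate}
\item Let $A_1,A_2,\dots$ be independent and bi-invariant in $\SO_{2r+1}$, $\Sp_{2r}$ or $\SO_{2r}$. There are independent bi-invariant $A'_1,A'_2,\ldots\in\GL_r$, i.i.d.\ if the $A_s$ are, with the following property. For $2\le k<r$ and any $m$ times, the joint laws of the singular numbers with labels greater than $k$ of the two products are within $2mq^{-k}$ in total variation.
\item In the setting of Theorem \ref{thm: main}, in the bulk or edge regime, suppose that $\la^{(n)}(s_n)-(a_n,\dots,a_n)$ converges in law for some integers $a_n$. Then the limit is $\cL(1)$ for some triple, shifted by a constant integer vector.
\end{enumerate}
\end{cor}

The largest singular numbers of $\GL_r$ are the mirror image of the edge regime, so the five regimes account for every position. Finally, Gaussian behaviour as in \cite{Shen25} reappears when the wall processes are run for a long time.

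\begin{prop}\label{prop: gaussian}
Let $\beta=1,0,2$ in the regimes $B,C,D$ respectively. As $\tau\to\infty$, the variables $\tau^{-1/2}\big(\cR_j(\tau)-\tau(q^j-q^{\beta-j})\big)$, $j\ge1$, converge jointly in law to independent centered Gaussians of variances $q^j+q^{\beta-j}$. In particular the three processes are distinct, even up to a linear change of time.
\end{prop}

To our knowledge no local limit was previously known for symplectic or orthogonal products. In type $A$ the closest work is \cite{VPsea}. What Theorem \ref{thm: main} adds there is the necessary and sufficient criterion and the limits with $\Pi\ne0$ or $c_-\ne0$. Our proof does not use the results of \cite{VPsea}. A different kind of universality in type $A$, for matrices with independent entries, is studied by Nguyen--Van Peski \cite{NVP} and Lvov \cite{Lvov}. Those models are not invariant and are not covered here. Over the complex numbers, the bulk regime corresponds to the local statistics of Akemann--Burda--Kieburg \cite{ABK}. The wall regimes are analogous to the transmission eigenvalues of a disordered wire with many channels \cite{Bee}.

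\subsection{Non-asymptotic results and parabolic corners}\label{subsec: nonasymptotic}

The difference $\SN-\Cor$ is of order one in each coordinate. This is harmless for a central limit theorem, but it is as large as the fluctuations we want to see. We therefore use an object that lies between the two.

For $J\subset\Delta$ let $P_J=N_JM_J$ be the standard parabolic subgroup with its Levi decomposition, and let $K_J=M_J(\oo)$. Each $A\in G$ lies in $N_JK_J\pi_\mu K$ for a unique $\mu$ that is dominant for $M_J$. We call $\Cor_J(A)=\mu$ the \emph{parabolic corners} of $A$. Thus $\Cor_\emptyset=\Cor$ and $\Cor_\Delta=\SN$. For $J\subset L\subset\Delta$ and $\la$ dominant for $M_L$, let $\La^L_J(\la,\cdot)$ be the law of $\Cor_J(\kappa\pi_\la)$, where $\kappa$ is Haar distributed on $K_L$. Let $W_J(t)=\sum_{w\in W_J}t^{\ell(w)}$, where $\ell$ is the length.

\begin{thm}[Locality]\label{thm: locality}
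In any split connected reductive group, for all $J,L\subset\Delta$, all dominant $\la$ and all $\mu$,
\[
\La^\Delta_J(\la,\mu)\ \ge\ p(J,L)\,\La^L_{J\cap L}(\la,\mu),\qquad p(J,L)=\frac{W_J(t)W_L(t)}{W_{J\cap L}(t)W_\Delta(t)}.
\]
\end{thm}

The constant does not depend on $\la$. In our applications it is close to $1$ because $\Delta\setminus J$ and $\Delta\setminus L$ are far apart in the Dynkin diagram.

Return to the five regimes. For $X_k\subset I$, let $J(k)$ be obtained from $\Delta$ by deleting the roots $e_{j+1}-e_j$ for which exactly one of $j,j+1$ lies in $X_k$. Then $M_{J(k)}$ is the product of $G_k$ and at most two general linear groups. Put $\Cor^k(A)=\Cor_{J(k)}(A)|_k\in\cS_k$. Let $\La^I_k(\la,\cdot)$ be its law when $A\in G_I$ is bi-invariant with $\SN(A)=\la$, and write $\La^i_k$ when $I=X_i$.

\begin{cor}\label{cor: windows}
Let $j\le k$, $X_k\subset I$ and $\la\in\cS_I$. Then
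\begin{align}
\La^I_k\big(\la,\{\mu:\mu|_j=\la|_j\}\big)&\ge1-2q^{j-k},\label{eq: L1}\\
\dtv\big(\La^I_j(\la,\cdot),\La^k_j(\la|_k,\cdot)\big)&\le2q^{j-k}.\label{eq: L2}
\end{align}
Let $A_s\in G_I$ be independent and bi-invariant. Let $A_s'\in G_k$ be independent and bi-invariant, with $\SN(A'_s)$ distributed as $\Cor^k(A_s)$. Then for any times $u_1,\dots,u_m$,
\begin{equation}\label{eq: comparison}
\dtv\Big(\big(\SN(A_1\cdots A_{u_a})|_j\big)_{a\le m},\ \big(\SN(A'_1\cdots A'_{u_a})|_j\big)_{a\le m}\Big)\le2mq^{j-k}.
\end{equation}
\end{cor}

So a window of a product in a group of any rank can be studied in a group of bounded rank, with an error independent of the number of factors. One consequence is that matrix multiplication has a local limit of its own.

\begin{thm}[Local product process]\label{thm: convolution}
In each regime there is a commutative and associative convolution $*$ of probability measures on $\cS$ with the following property. Let $\la,\mu\in\cS$, $j\le k$ and $X_k\subset I$. If $A,A'\in G_I$ are independent and bi-invariant, with $\SN(A)|_k=\la|_k$ and $\SN(A')|_k=\mu|_k$, then
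\[
\dtv\big(\SN(AA')|_j,\ (\delta_\la*\delta_\mu)|_j\big)\le12\,q^{-\lfloor(k-j)/2\rfloor}.
\]
\end{thm}

The last ingredient says that a factor whose nonzero singular numbers are all far from a window acts on that window as a rare single jump. Let $\gamma_k$ be the rate at which $\cR^k$ leaves $0$ when $(c_+,c_-)=(1,0)$. Define a measure on $\cS_k$ by
\[
\Gamma_k(a,a')=\gamma_k\big(a\,\delta_{e_k}+a'\,\delta_{-e_{1-k}}\big),
\]
where the second term occurs only in the bulk. For a signed measure $\sigma$ on $\cS_k$ let $\|\sigma\|_0=\sum_{\mu\ne0}|\sigma(\mu)|$.

\begin{thm}[Distant factors]\label{thm: distant}
In each regime, for $j\le k$, $X_k\subset I$ and $\nu\in\cS_I$,
\[
\big\|\La^I_j(\nu,\cdot)-\Gamma_j(\phi^+(\nu),\phi^-(\nu))\big\|_0\le C\big(q^{-k}\phi(\nu)+q^{2k}\phi(\nu)^2\big).
\]
\end{thm}

The idea of replacing singular numbers by corners is taken from \cite{VP21,Shen24,Shen25}. The parabolic corner is a probabilistic form of the classical constant term map from the spherical Hecke algebra of $G$ to that of $M_J$. What we add is the uniform comparison in Corollary \ref{cor: windows}, and its use together with Theorem \ref{thm: distant}.

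\subsection{Plan of paper}
Section \ref{sec: prelim} collects standard facts about reductive groups and the formal properties of parabolic corners. Section \ref{sec: nonasymptotic} proves the results of Section \ref{subsec: nonasymptotic}. Section \ref{sec: asymptotic} constructs the limit processes, proves the results of Section \ref{subsec: asymptotic}, and ends with two questions.

\section{Preliminaries}\label{sec: prelim}

\subsection{Split reductive group and random setting}

We use the following facts; see \cite{BT,Mac71}. Write $x_\alpha$ for the root subgroups, $P_J^-=M_JN_J^-$ for the parabolic subgroup opposite to $P_J$, and $K_1$ for the kernel of reduction $K\to G(\oo/\pp)$.

\begin{enumerate}
\item[(F1)] We have $\pi_\la x_\alpha(c)\pi_{-\la}=x_\alpha(\pi^{\langle\la,\alpha\rangle}c)$. For dominant $\la$, both $\pi_\la N(\oo)\pi_{-\la}$ and $\pi_{-\la}B^-(\oo)\pi_\la$ lie in $K$.
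\item[(F2)] The normal subgroup $K_1$ equals $\prod_{\alpha>0}x_\alpha(\pp)\cdot(K_1\cap B^-)$, with the roots in any order and with uniqueness of the factors.
\item[(F3)] The reduction of a Haar element of $K$ lies in the Bruhat cell $BwB^-$ with probability $t^{\ell(w)}/W_\Delta(t)$.
\item[(F4)] For every $A$, the difference $\SN(A)-\Cor(A)$ is a nonnegative integer combination of simple coroots \cite[4.4.4]{BT}.
\end{enumerate}

The existence and uniqueness of $\Cor_J$ follow from $G=P_JK$, from $P_J\cap K=N_J(\oo)K_J$, and from the Cartan decomposition of $M_J$. The map $\Cor_J$ is invariant under right multiplication by $K$, and under left multiplication by the group $N_JK_J$, which contains $P_J(\oo)$.

A bi-invariant element has the law of $\kappa\pi_\la\kappa'$, where $\kappa,\kappa',\la$ are independent and $\kappa,\kappa'$ are Haar distributed on $K$. For laws $\sigma,\sigma'$ on dominant cocharacters, let $\sigma*\sigma'$ be the law of $\SN(AA')$, where $A,A'$ are independent and bi-invariant with singular numbers of laws $\sigma,\sigma'$. This is multiplication in the spherical Hecke algebra, so it is associative and commutative, with unit $\delta_0$.

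\begin{prop}\label{prop: corners}
\begin{enumerate}
\item If $J\subset L$, then $\La^\Delta_L\La^L_J=\La^\Delta_J$.
\item Let $A_s\in G$ be independent and bi-invariant. The sequence $(\Cor_J(A_1\cdots A_s))_{s\ge0}$ has the law of the singular numbers, in $M_J$, of the successive products of independent bi-invariant elements of $M_J$ whose singular numbers are distributed as $\Cor_J(A_s)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $A$ be bi-invariant. Multiplying it on the left by an independent Haar element of $K_L$, which normalizes $N_L$, we see that we may take
\begin{equation}\label{eq: representation}
A\in N_L\,\kappa\,\pi_{\Cor_L(A)}K,
\end{equation}
with $\kappa$ Haar on $K_L$ and independent of $\Cor_L(A)$. As $N_L\subset N_J$, this proves (1).

For (2), condition on $A_1,\dots,A_{s-1}$ and write their product as $y\pi_\mu\kappa'$, with $y\in N_JK_J$, $\kappa'\in K$ and $\mu$ the current parabolic corner. The conditional law of $\kappa'A_s$ is the law of $A_s$. By \eqref{eq: representation} with $L=J$, the next parabolic corner is distributed as the singular numbers in $M_J$ of $\pi_\mu\kappa\pi_{\Cor_J(A_s)}$. This is the required transition law.
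\end{proof}

For $J=\emptyset$, part (2) is the observation of \cite{Shen25} that corners add. In the five regimes, passing from $J(j)$ to $J(j)\cap J(k)$ with $k\ge j$ does not affect the factor $G_j$. Hence
\begin{equation}\label{eq: functorial}
\La^I_k\La^k_j=\La^I_j,\qquad(\sigma*\sigma')\La^I_k=\sigma\La^I_k*\sigma'\La^I_k,\qquad\delta_0\La^I_k=\delta_0.
\end{equation}
By the last identity these kernels do not increase $\|\cdot\|_0$.

In the bulk regime, the inverse transpose followed by reversal of the basis preserves $B$, $K$ and the windows, and sends $\nu$ to $\nu^*$. We call this the \emph{mirror symmetry}.

\subsection{Hall--Littlewood polynomials and Satake isomorphism}

Let $P_\la=\sum_xu_{\la,x}e^x$ be the Hall--Littlewood polynomial of $G$ with parameter $t$. Let $\rho$ be half the sum of the positive roots, and let $\theta$ be the specialization $e^x\mapsto q^{\langle x,\rho\rangle}$. Macdonald's formula for the Satake transform \cite{Mac71}, in the probabilistic form used in \cite{Shen25}, reads
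\begin{equation}\label{eq: satake}
\La^\Delta_\emptyset(\la,x)=u_{\la,x}\,q^{\langle x,\rho\rangle}/P_\la(\theta).
\end{equation}
The $P_\la$ are $W$-invariant. They are orthogonal on the compact dual torus with respect to a continuous weight that is positive almost everywhere \cite{Mac71,Mac00}.

\begin{lemma}\label{lem: injective}
The map $\sigma\mapsto\sigma\La^\Delta_\emptyset$ is injective on finite signed measures.
\end{lemma}

\begin{proof}
The $u_{\la,x}$ are nonnegative and constant on Weyl orbits, and $\langle x,\rho\rangle$ has mean zero on each orbit. By convexity, $\sum_xu_{\la,x}\le P_\la(\theta)$. Therefore
\[
\sum_x(\sigma\La^\Delta_\emptyset)(x)\,q^{-\langle x,\rho\rangle}e^x=\sum_\la\sigma(\la)P_\la/P_\la(\theta),
\]
with absolute and uniform convergence on the compact torus. Orthogonality recovers each $\sigma(\la)$.
\end{proof}

\section{Proof of non-asymptotic results}\label{sec: nonasymptotic}

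\subsection{Locality}

\begin{proof}[Proof of Theorem \ref{thm: locality}]
Let $\Omega=P_J(\oo)P_L^-(\oo)\subset K$. By (F2) we have $\Omega=P_J(\oo)K_1P^-_L(\oo)$, so $\Omega$ is the full preimage of its reduction. That reduction is the union of the cells $BwB^-$ with $w\in W_JW_L$. Each such $w$ is uniquely a product $w'w''$, where $w'\in W_J$ is shortest in $w'W_{J\cap L}$ and $w''\in W_L$, and the lengths add. By (F3), the Haar measure of $\Omega$ is $p(J,L)$.

The set $\Omega$ is one orbit of the compact group $P_J(\oo)\times P_L^-(\oo)$. So a Haar element $\kappa\in K$ conditioned on $\Omega$ has the law of $y\kappa_Ln^-$, with independent factors that are Haar distributed on $P_J(\oo)$, $K_L$ and $N_L^-(\oo)$. By (F1),
\[
\Cor_J(y\kappa_Ln^-\pi_\la)=\Cor_J(\kappa_L\pi_\la).
\]
It remains to show that the right side equals $\mu=\Cor_{J\cap L}(\kappa_L\pi_\la)$, whose law is $\La^L_{J\cap L}(\la,\cdot)$.

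Decomposing inside $M_L$ gives
\[
\kappa_L\pi_\la\in K_{J\cap L}\,(N_{J\cap L}\cap M_L)\,\pi_\mu K_L.
\]
A root in the span of $L$ but not of $J\cap L$ is not in the span of $J$. Hence $N_{J\cap L}\cap M_L\subset N_J$, and $\kappa_L\pi_\la\in N_JK_J\pi_\mu K$. By (F4) in $M_L$, the difference $\la-\mu$ is a nonnegative combination of the coroots of $L$. Distinct simple roots and coroots have nonpositive pairing, so $\langle\mu,\alpha\rangle\ge\langle\la,\alpha\rangle\ge0$ for $\alpha\in J\setminus L$. For $\alpha\in J\cap L$ we have $\langle\mu,\alpha\rangle\ge0$ by definition. Thus $\mu$ is dominant for $M_J$, and $\Cor_J(\kappa_L\pi_\la)=\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: windows}]
We may assume $j<k$. Write $(t)_a=\prod_{i=1}^a(1-t^i)$. For a classical group $H$ with $a$ coordinates, let $\omega(H)$ be $(1-t)^a$ times the Poincar\'e polynomial of its Weyl group. It equals $(t)_a$ for $\GL_a$, $\prod_{i\le a}(1-t^{2i})$ in types $B$ and $C$, and $(1-t^a)\prod_{i<a}(1-t^{2i})$ in type $D$. The powers of $1-t$ cancel in $p(J(j),J(k))$. Outside the bulk this gives
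\begin{equation}\label{eq: p}
p(J(j),J(k))=\frac{(t)_{r-j}}{(t)_{k-j}}\cdot\frac{\omega(G_k)}{\omega(G_I)}.
\end{equation}
In the bulk there is one more factor, $(t)_{1-l-j}/(t)_{k-j}$. Since $t\le1/2$, we have $(t)_a/(t)_{k-j}\ge1-\sum_{i>k-j}t^i\ge1-t^{k-j}$. The ratio $\omega(G_k)/\omega(G_I)$ is at least $1$, except in type $D$, where it is at least $1-t^k$. So $p(J(j),J(k))\ge1-2q^{j-k}$ in all cases.

Apply Theorem \ref{thm: locality} with $J=J(k)$ and $L=J(j)$. The set $J\cap L$ contains all simple roots of the direct factor $G_j$ of $M_L$, so $\La^L_{J\cap L}$ does not change the coordinates in $X_j$. This gives \eqref{eq: L1}. Now apply it with $J=J(j)$ and $L=J(k)$. The marginal of $\La^L_{J\cap L}(\la,\cdot)$ on $X_j$ is $\La^k_j(\la|_k,\cdot)$, which gives \eqref{eq: L2}.

Finally, by Proposition \ref{prop: corners}, the sequence $\Cor^k(A_1\cdots A_s)$ has the law of the sequence $\SN(A'_1\cdots A'_s)$. Each nonempty product is bi-invariant, so \eqref{eq: L1} and a union bound give \eqref{eq: comparison}.
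\end{proof}

\subsection{The local product process}

For $\la\in\cS$, inequality \eqref{eq: L2} shows that $\La^k_j(\la|_k,\cdot)$ converges in total variation as $k\to\infty$, uniformly in $\la$. Call the limit $\La^\I_j(\la,\cdot)$. Passing to the limit, \eqref{eq: L1}, \eqref{eq: L2} and the first identity in \eqref{eq: functorial} also hold for $I=\I$.

Call a family of laws $\sigma_k$ on $\cS_k$ \emph{coherent} if $\sigma_k\La^k_j=\sigma_j$ for all $j\le k$. The next lemma identifies the boundary of this branching graph. In the edge regime it is due to Van Peski \cite{VPboundary}. Cuenca and Gorin \cite{CG} proved analogous statements for $q$-deformed characters of the classical groups.

\begin{lemma}\label{lem: boundary}
The map $\sigma\mapsto(\sigma\La^\I_k)_k$ is a bijection from probability measures on $\cS$ to coherent families. Its inverse is given by $\sigma|_j=\lim_k\sigma_k|_j$.
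\end{lemma}

\begin{proof}
By \eqref{eq: L1}, $(\sigma\La^\I_k)|_j\to\sigma|_j$, so the map is injective. Let $(\sigma_k)$ be coherent. By \eqref{eq: L1}, $\dtv(\sigma_k|_j,\sigma_{k'}|_j)\le2q^{j-k}$ for $k'\ge k$. The limits are consistent in $j$, and define a probability measure $\sigma$ on $\cS$. By \eqref{eq: L2}, the law $\sigma_j=\sigma_{k'}\La^{k'}_j$ is within $2q^{j-k}$ of $(\sigma_{k'}|_k)\La^k_j$. Letting $k'\to\infty$ and then $k\to\infty$ gives $\sigma_j=\sigma\La^\I_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: convolution}]
By \eqref{eq: functorial} the family $\sigma\La^\I_k*\sigma'\La^\I_k$ is coherent. Define $\sigma*\sigma'$ to be the corresponding measure on $\cS$. Commutativity and associativity are inherited from the groups $G_k$.

Let $j\le i\le k$. By \eqref{eq: L1}, \eqref{eq: functorial} and two applications of \eqref{eq: L2}, both laws in the statement are within $2q^{j-i}+4q^{i-k}$ of
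\[
\big(\La^k_i(\la|_k,\cdot)*\La^k_i(\mu|_k,\cdot)\big)\big|_j.
\]
Take $i=j+\lfloor(k-j)/2\rfloor$.
\end{proof}

\subsection{Elementary and distant factors}

We first treat factors with singular numbers $e_r$. Give the element $e_j$ of the orbit $We_r$ the weight $q^j$. Give $-e_j$ the weight $q^{1-j}$ in types $B$ and $C$, and $q^{2-j}$ in type $D$. Let $\gamma_I$ be the total weight. Then $\gamma_{X_k}=\gamma_k$ and
\begin{equation}\label{eq: gamma}
\gamma_I\ge q^r,\qquad\Big|\gamma_I-\frac{q^{r+1}}{q-1}\Big|\le C.
\end{equation}
Part (1) below is a Pieri rule for Hall--Littlewood polynomials. Its interpretation as a reflecting walk in type $A$ is in \cite{VPdbm}, and related particle systems with a boundary appear in \cite{vDE}. We give a direct proof.

\begin{lemma}\label{lem: elementary}
\begin{enumerate}
\item Multiply independent bi-invariant elements of $G_k$ whose singular numbers arrive as a Poisson process of intensity $\Gamma_k(c_+,c_-)$ per unit time. The singular numbers of the product evolve as $\cR^k$.
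\item For $j\le k$, the measures $\Gamma_k(c_+,c_-)\La^k_j$ and $\Gamma_j(c_+,c_-)$ agree away from $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the mirror symmetry it suffices to consider the factors with singular numbers $e_r$, where $r=k$. The following decomposition is valid for any $I$. Write a Haar element of $K$ as $\kappa=nw\kappa_1b^-$, where $n\in N(\oo)$, $w$ and $b^-\in B^-(\oo)$ depend only on the reduction of $\kappa$, and $\kappa_1$ is an independent Haar element of $K_1$.

Put $\chi=we_r$. The shortest $w$ with $we_r=e_j$ has length $r-j$. The shortest with $we_r=-e_j$ has length $r+j-1$ in types $B$ and $C$, and $r+j-2$ in type $D$. By (F3), the probability of each value of $\chi$ is its weight divided by $\gamma_I$.

Every positive root has $\langle e_r,\alpha\rangle\le1$, except for $\alpha=2e_r$ in type $C$. So (F1) and (F2) give
\[
\kappa\pi_{e_r}\in N(\oo)\,y\,K,\qquad
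y=\begin{cases}x_{-2e_j}(\pi c)\,\pi_{-e_j}&\text{in type $C$, if }\chi=-e_j,\\ \pi_\chi&\text{otherwise,}\end{cases}
\]
with $c$ uniform in $\oo$. By (F1), $\SN(\pi_\la\kappa\pi_{e_r})=\SN(\pi_\la y)$ for dominant $\la$. If $y=\pi_\chi$, this is the dominant element in the orbit of $\la+\chi$. In the exceptional case only the copy of $\SL_2$ attached to $2e_j$ is affected. The component of $\pi_\la y$ there is
\[
\begin{pmatrix}\pi^{\la_j-1}&0\\ c\pi^{-\la_j}&\pi^{1-\la_j}\end{pmatrix}.
\]
Its singular number is $1$ if $\la_j=0$. If $\la_j>0$, it is $\la_j-1$ when $c\in\pp$, which has probability $1/q$, and $\la_j$ otherwise. These are the rates of Definition \ref{def: walk}, proving (1).

For (2), note that $\Cor^j(\kappa\pi_{e_r})=\Cor^j(y)$. If $\chi=\pm e_i$ with $i\in X_j$, then $y$ lies in $G_j$ and has singular numbers $e_j$. This has probability $\gamma_j/\gamma_I$. If $i\notin X_j$, then $\Cor^j(y)=0$; in the exceptional case this follows from the Iwasawa decomposition of $\SL_2$, since $2e_i$ is a root of $N_{J(j)}$.
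\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: distant}]
By \eqref{eq: functorial} and Lemma \ref{lem: elementary}(2), we may assume $j=k$. Write $\phi^\pm=\phi^\pm(\nu)$. If $\nu|_k\ne0$, then $q^k\phi\ge1/2$, and the left side is at most $1+Cq^k\phi\le Cq^{2k}\phi^2$. So assume $\nu|_k=0$. Let $\kappa$ be Haar on $K$ and let $\mu=\Cor^k(\kappa\pi_\nu)$.

\emph{Step 1: lattices.} In the wall regimes let $V$ be the standard representation, with its symplectic or quadratic form. For the general linear group let $V$ be the dual of the standard representation. In each case $V$ has a weight basis $(v_\chi)$ containing the vectors $v_{-e_i}$, $i\in I$. Let $\cO$ be the lattice it spans and let $d=\dim V$. For a subspace $U$, write $\bar U$ for the image of $U\cap\cO$ in $\bar V=\cO/\pi\cO$.

Let $U_2$ be spanned by all basis vectors except the $v_{-e_i}$ with $i>k$. It has codimension $r-k$. Let $U_1$ be spanned by the $v_{e_i}$ with $i>k$ in the wall regimes, and by the $v_{-e_i}$ with $i<1-k$ in the bulk. Put $U_1=0$ in the edge regime. The group $P_{J(k)}$ preserves $U_1\subset U_2$, and acts on $U_2/U_1$ through $G_k$.

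Let $\cO'=\kappa\pi_\nu\cO$, and let $\cO_X,\cO'_X$ be the images of $\cO\cap U_2$ and $\cO'\cap U_2$ in $U_2/U_1$. By the definition of $\Cor^k$, we have $\cO'_X=g\cO_X$ for some $g\in G_k$ with $\SN(g)=\mu$. Hence the length of $(\cO'_X+\cO_X)/\cO_X$ equals
\[
|\mu|_+=\begin{cases}\sum_i\max(\mu_i,0)&\text{in the bulk and edge regimes},\\ \sum_i|\mu_i|&\text{in the wall regimes}.\end{cases}
\]
Let $E$ be the span of the $\kappa v_\chi$ with $\langle\nu,\chi\rangle<0$, and $E'$ the span of those with $\langle\nu,\chi\rangle\le0$. Then
\begin{equation}\label{eq: sandwich}
\pi^{-1}(E\cap\cO)+(E'\cap\cO)\subset\cO'\subset E+\cO,\qquad|\bar E|-1=q^{r+1}\phi^+.
\end{equation}

We make two observations. First, by \eqref{eq: sandwich}, $(\cO'_X+\cO_X)/\cO_X$ is a subquotient of
\[
H=\big((E+\cO)\cap(U_2+\cO)\big)/\cO.
\]
So $|\mu|_+$ is at most the length of $H$. The $\pp$-torsion of $H$ is isomorphic to $\bar E\cap\bar U_2$.

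Second, suppose that $\bar E'+\bar U_2=\bar V$ and that some $v\in E\cap\cO$ reduces into $\bar U_2\setminus\bar U_1$. By Nakayama's lemma $\cO=(E'\cap\cO)+(U_2\cap\cO)$. So we can write $v=u+\pi y$ with $u\in U_2\cap\cO$ and $y\in E'\cap\cO$. By \eqref{eq: sandwich}, $\pi^{-1}u\in\cO'\cap U_2$. Its image is not in $\cO_X$, because $u$ does not reduce into $\bar U_1$. Hence $|\mu|_+\ge1$.

Let $Z$ be the number of lines of $\bar E$ that lie in $\bar U_2$ but not in $\bar U_1$. The two observations show that the events $\{|\mu|_+\ge1\}$ and $\{Z\ge1\}$ coincide outside
\[
\mathcal B=\{\bar E\cap\bar U_1\ne0\}\cup\{\bar E'+\bar U_2\ne\bar V\}.
\]

\emph{Step 2: first moments.} A Levi subgroup of $K$ acts on the lattice $\kappa^{-1}E\cap\cO$ through its full automorphism group. So each line of $\bar E$, labelled by its preimage under $\kappa$, is distributed as the line through $\kappa v_{-e_r}$. In the notation of the proof of Lemma \ref{lem: elementary}, this line is spanned modulo $\pp$ by $nv_{-\chi}$, and $n$ preserves $U_1$ and $U_2$. It therefore lies in $\bar U_2$ but not in $\bar U_1$ with probability $\gamma_k/\gamma_I$. It lies in $\bar U_1$ with probability at most $Cq^{-k}/\gamma_I$, by summing a geometric series of weights.

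There are $q^{r+1}\phi^+/(q-1)$ lines in $\bar E$, and $q^{-r}\le C\phi^+$ unless $\phi^+=0$. So \eqref{eq: gamma} gives
\[
|\E Z-\gamma_k\phi^+|\le Cq^k\phi^2,\qquad\PP(\bar E\cap\bar U_1\ne0)\le Cq^{-k}\phi.
\]

Now consider the event $\bar E'+\bar U_2\ne\bar V$. In the edge regime it is empty, because $E'=V$. In the wall regimes, the annihilators of $\bar E'$ and $\bar U_2$ consist of the pairings with vectors of $\bar E$ and of $\bar U_1$. An isotropic vector is determined by its pairing. (This holds also in type $B$ with $q$ even, since the quadratic form has no nontrivial zero on the radical.) So the event implies $\bar E\cap\bar U_1\ne0$. In the bulk, there are $q^{2-l}\phi^-$ nonzero functionals vanishing on $\bar E'$. Each is uniformly distributed, and vanishes on $\bar U_2$ with probability at most $q^{-(k-l+1)}$. In all regimes we conclude that
\[
\PP(\mathcal B)\le Cq^{-k}\phi.
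\]

\emph{Step 3: second moments.} Suppose that $H$ has length at least two. Then either $\bar E\cap\bar U_2$ contains a linearly independent pair, or a primitive vector of $E\cap\cO$ lies in $U_2+\pi^2\cO$. There are at most $C(q^r\phi^+)^2$ independent pairs in $\bar E$, and at most $C(q^r\phi^+)^2$ primitive vectors modulo $\pi^2$.

Each of these is uniformly distributed on a $K$-orbit, in $\bar V^2$ or in $\cO/\pi^2\cO$. The varieties of isotropic planes and of isotropic lines have dimensions at least $2d-7$ and $d-2$; for the general linear group every subspace counts as isotropic. Counting points of the open cells shows that each orbit has at least $q^{2d-7}$ elements. At most $q^{2d-2(r-k)}$ of them come from $U_2$. Therefore
\[
\PP(|\mu|_+\ge2)\le Cq^{2k}\phi^2,\qquad0\le\E Z-\PP(Z\ge1)\le\E[Z(Z-1)]\le Cq^{2k}\phi^2.
\]
Together with Steps 1 and 2 this gives
\[
\big|\PP(|\mu|_+=1)-\gamma_k\phi^+\big|\le C(q^{-k}\phi+q^{2k}\phi^2).
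\]
In the wall regimes, $|\mu|_+=0$ means $\mu=0$ and $|\mu|_+=1$ means $\mu=e_k$. The same holds in the edge regime, where $\cO\subset\cO'$. So the proof is complete outside the bulk.

\emph{Step 4: the bulk.} The mirror symmetry gives the same estimates for $|\mu|_-=\sum_i\max(-\mu_i,0)$, with $\phi^-$ in place of $\phi^+$. It remains to bound the probability that $|\mu|_+$ and $|\mu|_-$ are both positive.

If $\bar E'+\bar U_1=\bar V$, then $\cO\cap U_2=(E'\cap\cO\cap U_2)+(U_1\cap\cO)$, so $\cO_X\subset\cO'_X$ and $|\mu|_-=0$. The event in question thus requires a nonzero $v\in\bar E\cap\bar U_2$ and a nonzero functional $f$ vanishing on $\bar E'+\bar U_1$. There are $q^{r+1}\phi^+\cdot q^{2-l}\phi^-$ pairs of nonzero $v\in\bar E$ and nonzero $f$ vanishing on $\bar E'$. Each is uniformly distributed among the $(q^d-1)(q^{d-1}-1)$ nonzero pairs with $f(v)=0$. It has $v\in\bar U_2$ and $f(\bar U_1)=0$ with probability at most $Cq^{-(r-k)}q^{-(1-k-l)}$. The total is at most $Cq^{2k}\phi^2$.
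\end{proof}

Applying Theorem \ref{thm: distant} to $\nu|_i$ and letting $i\to\infty$ shows that it also holds for $I=\I$ and $\nu\in\cS$. In particular
\begin{equation}\label{eq: crude}
\|\La^\I_j(\nu,\cdot)\|_0\le Cq^{2j}\phi(\nu),\qquad\nu\in\cS.
\end{equation}

\section{Proof of asymptotic results}\label{sec: asymptotic}

\subsection{The limit processes}

Given a triple, let $\Pi_k$ be the restriction to $\cS_k\setminus\{0\}$ of
\begin{equation}\label{eq: Pi k}
\Gamma_k(c_+,c_-)+\int\La^\I_k(\nu,\cdot)\,\Pi(d\nu).
\end{equation}
It is a finite measure by \eqref{eq: crude}. Multiply independent bi-invariant elements of $G_k$ whose singular numbers arrive as a Poisson process of intensity $\Pi_k$ per unit time. Let $\cL^k(\tau)$ be the singular numbers of the product at time $\tau$, and let $\sigma^k_\tau$ be their law. If $\Pi=0$, then $\cL^k=\cR^k$ by Lemma \ref{lem: elementary}(1).

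\begin{prop}\label{prop: construction}
There is a Markov process $\cL$ on $\cS$ such that, for $j\le k$ and any $m$ times,
\begin{equation}\label{eq: approx}
\dtv\Big(\big(\cL(\tau_a)|_j\big)_{a\le m},\ \big(\cL^k(\tau_a)|_j\big)_{a\le m}\Big)\le2mq^{j-k}.
\end{equation}
The law $\sigma_\tau$ of $\cL(\tau)$ satisfies $\sigma_\tau\La^\I_k=\sigma^k_\tau$, and the transition kernel of $\cL$ is $\la\mapsto\delta_\la*\sigma_\tau$. The law $\sigma_1$ determines the triple.
\end{prop}

\begin{proof}
Let $k\le k'$. By \eqref{eq: functorial} and Lemma \ref{lem: elementary}(2), the measures $\Pi_{k'}\La^{k'}_k$ and $\Pi_k$ agree away from $0$. Factors with singular numbers $0$ have no effect. So, by Proposition \ref{prop: corners}, applying $\Cor^k$ to the product that defines $\cL^{k'}$ gives a copy of $\cL^k$. By \eqref{eq: L1}, the bound \eqref{eq: approx} holds with $\cL^{k'}$ in place of $\cL$. Thus the finite-dimensional distributions converge as $k'\to\infty$, and they define $\cL$. The family $(\sigma^k_\tau)_k$ is coherent, so Lemma \ref{lem: boundary} gives $\sigma_\tau\La^\I_k=\sigma^k_\tau$.

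Let $j\le i\le k\le k'$ and $\la\in\cS_{k'}$. By \eqref{eq: L1}, \eqref{eq: functorial} and \eqref{eq: L2},
\[
\dtv\Big((\delta_\la*\sigma^{k'}_\tau)|_j,\ \big(\La^k_i(\la|_k,\cdot)*\sigma^i_\tau\big)|_j\Big)\le2q^{j-i}+2q^{i-k}.
\]
The same bound holds for $\delta_\la*\sigma_\tau$ with $\la\in\cS$. The second measure depends on $\la$ only through $\la|_k$, and does not depend on $k'$. So we may pass to the limit in the Markov property of $\cL^{k'}$, letting $k'$, then $k$, then $i$ tend to infinity. This gives the Markov property of $\cL$ with the stated kernel.

Now suppose $\sigma_1$ is known. Then so is each $\sigma^k_1$. By Proposition \ref{prop: corners}, the image of $\sigma^k_1$ under the kernel $\La^\Delta_\emptyset$ of $G_k$ is a compound Poisson law on $\Z^{X_k}$. The continuous logarithm of its characteristic function is the Fourier transform of $(\Pi_k-\|\Pi_k\|_0\delta_0)\La^\Delta_\emptyset$. By Lemma \ref{lem: injective}, this determines $\Pi_k$.

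For $\mu\in\cS_j\setminus\{0\}$ and $k\ge j+2$, let $Y_k=\{\mu'\in\cS_k:\mu'|_j=\mu\}$. The first term of \eqref{eq: Pi k} gives no mass to $Y_k$, so
\[
\Pi_k(Y_k)=\int\La^\I_k(\nu,Y_k)\,\Pi(d\nu).
\]
By \eqref{eq: L1} the integrand tends to the indicator of $\{\nu|_j=\mu\}$. Also by \eqref{eq: L1}, $\|\La^k_{j+2}(\mu',\cdot)\|_0\ge1/2$ for $\mu'\in Y_k$. Hence the integrand is at most $2\|\La^\I_{j+2}(\nu,\cdot)\|_0$, which is integrable by \eqref{eq: crude}. So $\Pi_k(Y_k)\to\Pi(\nu|_j=\mu)$. This determines $\Pi$, and then \eqref{eq: Pi k} determines $c_\pm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: wall}]
The process $\cR$ is given by Proposition \ref{prop: construction} for the triple $(1,0,0)$. Let $j\le k\le r$, and put $\phi_s=\phi(\SN(A_s))$ and $x_s=\gamma_k\E\phi_s$.

By Theorem \ref{thm: distant}, the law of $\Cor^k(A_s)$ is within $C(q^{-k}\E\phi_s+q^{2k}\E\phi_s^2)$ of $x_s\delta_{e_k}$ in $\|\cdot\|_0$. Between the times $\tau(s-1)$ and $\tau(s)$, the product that defines $\cR^k$ receives a Poisson number of factors, with mean $x_s$. The law of the singular numbers of their product is within $2x_s^2\le Cq^{2k}\E\phi_s^2$ of the same measure. For probability measures, $\dtv$ is at most the $\|\cdot\|_0$ distance. Couple the two walks in $G_k$ step by step, and add the errors \eqref{eq: comparison} and \eqref{eq: approx}. The distance in the theorem is then at most
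\[
4mq^{j-k}+C\big(q^{-k}\tau+q^{2k}\varepsilon\big),\qquad\tau=\tau(u_m),\quad\varepsilon=\varepsilon(u_m).
\]
If $q^{3j}\varepsilon>1$ the theorem is trivial. Otherwise take the largest $k\le r$ with $q^{3k}\varepsilon\le1$. Then $k\ge j$ and $q^{2k}\varepsilon\le q^{-k}\le q\varepsilon^{1/3}+q^{-r}$.
\end{proof}

\subsection{Classification}

We need one classical fact about sums of integer random variables.

\begin{lemma}\label{lem: tight}
Suppose that the sums of $s_n$ independent copies of an integer random variable $\xi_n$ form a tight sequence. Then $\sup_ns_n\PP(\xi_n\ne0)<\infty$ and $\lim_{M\to\infty}\sup_ns_n\PP(|\xi_n|>M)=0$.
\end{lemma}

\begin{proof}
Let $f_n$ be the characteristic function of $\xi_n$, and let $0<\eta<1/2$. By tightness there is $\delta>0$ such that $|f_n^{s_n}-1|\le\eta$ on $[-\delta,\delta]$ for all $n$. Taking continuous logarithms gives $s_n|f_n-1|\le6\eta$ there. Averaging over the interval, we get $s_n\E[1-\sin(\delta\xi_n)/(\delta\xi_n)]\le6\eta$. The expression in brackets is nonnegative, is bounded away from zero on $\{\xi_n\ne0\}$, and is at least $1/2$ when $|\xi_n|\ge2/\delta$.
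\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\mathsf m_n$ be $s_n$ times the law of $\nu^{(n)}$. Let $\Pi_{n,k}$ be the restriction of $\mathsf m_n\La^{I_n}_k$ to $\cS_k\setminus\{0\}$.

\emph{Step 1: \textup{(ii)} implies convergence of finite-dimensional distributions.} We first show that $\|\Pi_{n,j}-\Pi_j\|_0\to0$ for each $j$. Fix $k\ge j$ and let $Y=\{\nu:\nu|_{3k}=0\}$.

By \eqref{eq: cond a}, the restrictions of $\mathsf m_n$ to the complement of $Y$ have bounded mass, and their marginals on each $X_i$ with $i\ge3k$ converge in total variation to those of $\Pi$. By \eqref{eq: L2}, $\La^I_j(\nu,\cdot)$ is within $2q^{j-i}$ of $\La^i_j(\nu|_i,\cdot)$. Also $|\phi^\pm(\nu)-\phi^\pm(\nu|_i)|\le q^{-i}$. Since $i$ is arbitrary, the integrals of $\La^{I_n}_j(\nu,\cdot)$ and of $\phi^\pm$ against $\mathsf m_n$ over the complement of $Y$ converge to the corresponding integrals against $\Pi$. With \eqref{eq: cond b} this also gives
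\[
\int_Y\phi^\pm\,d\mathsf m_n\longrightarrow c_\pm+\int_Y\phi^\pm\,d\Pi.
\]
On $Y$ we have $\phi\le q^{-3k}$. So Theorem \ref{thm: distant} lets us replace $\La^I_j(\nu,\cdot)$ by $\Gamma_j(\phi^+(\nu),\phi^-(\nu))$ there, with error $Cq^{-k}\phi(\nu)$, both for $I=I_n$ and for $I=\I$. Comparing with \eqref{eq: Pi k}, we obtain
\[
\limsup_n\|\Pi_{n,j}-\Pi_j\|_0\le Cq^{-k}\Big(c_++c_-+\int\phi\,d\Pi\Big).
\]
Letting $k\to\infty$ proves the claim.

Now fix $k$, and consider the product in $G_k$ with factors whose singular numbers are distributed as $\Cor^k(A^{(n)}_1)$. Away from $0$, this distribution is $\Pi_{n,k}/s_n$. By the Poisson limit theorem, the singular numbers of the product at the times $\lfloor s_n\tau\rfloor$ converge to $\cL^k(\tau)$ in finite-dimensional distributions. The errors in \eqref{eq: comparison} and \eqref{eq: approx} do not depend on $n$ and vanish as $k\to\infty$. This proves convergence to $\cL$, and in particular (i).

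\emph{Step 2: tightness of paths under \textup{(ii)}.} We claim that for $X_{j+3}\subset I$, any $\la\in\cS_I$ and any bi-invariant $A\in G_I$,
\begin{equation}\label{eq: jump}
\PP\big(\SN(\pi_\la A)|_j\ne\la|_j\big)\le2\,\PP\big(\Cor^{j+3}(A)\ne0\big).
\end{equation}
Let $\kappa$ be an independent Haar element of $K$. Condition on $A$, and apply \eqref{eq: L1} to both $\kappa\pi_\la$ and $\kappa\pi_\la A$. On the event on the left, their images under $\Cor^{j+3}$ differ with conditional probability at least $1-4q^{-3}\ge1/2$. By Proposition \ref{prop: corners}, these images differ with probability at most $\PP(\Cor^{j+3}(A)\ne0)$. This proves \eqref{eq: jump}.

So at each step, whatever the past, $\la^{(n)}|_j$ changes with probability at most $2\|\Pi_{n,j+3}\|_0/s_n=O(1/s_n)$. Fix a bounded interval of rescaled time. Outside an event of probability $O(\delta)$, the jumps in it are at distance more than $\delta$ from each other and from time $0$. Every value of the path is then taken on a fixed finite grid of times, so the values are tight by Step 1. This gives tightness in the Skorokhod topology. The same bound shows that $\cL|_j$ is stochastically continuous. Hence every subsequential limit is a version of $\cL|_j$.

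\emph{Step 3: \textup{(i)} implies \textup{(ii)}.} Fix $k$. By (i) and \eqref{eq: L2}, the vectors $\Cor^k(A^{(n)}_1\cdots A^{(n)}_{s_n})$ are tight. So are the images of their laws under the kernel $\La^\Delta_\emptyset$ of $G_k$. By Proposition \ref{prop: corners}, these images are laws of sums of $s_n$ i.i.d.\ vectors in $\Z^{X_k}$. Apply Lemma \ref{lem: tight} to each coordinate. Theorem \ref{thm: locality} with $J=L=\emptyset$ gives $\La^\Delta_\emptyset(\mu,\mu)\ge1/W_\Delta(t)$ for every $\mu\in\cS_k$. It follows that the measures $\Pi_{n,k}$ have bounded mass and are tight as $n\to\infty$.

By \eqref{eq: L1}, for $\mu\in\cS_j\setminus\{0\}$,
\[
\mathsf m_n(\nu|_j=\mu)\le2\,\Pi_{n,j+2}(\mu':\mu'|_j=\mu).
\]
So the marginals $\mathsf m_n|_j$, restricted away from $0$, also have bounded mass and are tight.

Next we bound $\int\phi\,d\mathsf m_n$. Choose $k$ so large that, for $\nu|_{3k}=0$, the error in Theorem \ref{thm: distant} with $j=k$ is at most $\phi(\nu)/2$. As $\gamma_k\ge1$, such $\nu$ satisfy $\phi(\nu)\le2\|\La^I_k(\nu,\cdot)\|_0$. Therefore
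\[
\int\phi\,d\mathsf m_n\le2\|\Pi_{n,k}\|_0+\mathsf m_n(\nu|_{3k}\ne0),
\]
which is bounded.

By a diagonal argument, every subsequence has a further subsequence along which $\int\phi^\pm d\mathsf m_n$ converge and all the marginals $\mathsf m_n|_j$ converge in $\|\cdot\|_0$. The limits of the marginals are consistent. Kolmogorov's extension theorem, applied on each set $\{\nu|_j\ne0\}$, gives a measure $\Pi$ on $\cS\setminus\{0\}$ for which \eqref{eq: cond a} holds. As in Step 1, the integrals of $\phi^\pm$ over each of these sets converge. Hence $\lim\int\phi^\pm d\mathsf m_n\ge\int\phi^\pm d\Pi$, and we let $c_\pm$ be the difference.

So (ii) holds along the subsequence. By Step 1, the corresponding $\cL(1)$ has the limit law in (i). By Proposition \ref{prop: construction}, the triple is the same for all subsequences. This proves (ii).

\emph{Step 4: every triple occurs.} Given a triple, take $I_n=X_n$ and $s_n=n$, and let $\nu^{(n)}$ have law $\sigma^n_{1/n}$. Then $\la^{(n)}(s_n)$ has the law of $\cL^n(1)$, which converges to that of $\cL(1)$. By Step 3 and Proposition \ref{prop: construction}, (ii) holds with the given triple.
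\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: away}]
For (1), let $J$ be the set of all $e_{j+1}-e_j$, so that $M_J=\GL_r$. Let $\SN(A'_s)$ be distributed as $\Cor_J(A_s)$, and take $L=J(k)$. Then $p(J,L)$ is given by the right side of \eqref{eq: p} with $j=0$, so it is at least $1-2q^{-k}$. The set $J\cap L$ contains all simple roots of the factor $\GL_{r-k}$ of $M_L$. By Theorem \ref{thm: locality}, $\Cor_J$ and $\SN$ of a bi-invariant element agree in all coordinates with labels greater than $k$, with probability at least $1-2q^{-k}$. Conclude by Proposition \ref{prop: corners} and a union bound.

For (2), let $\xi_n$ be the coordinate of $\Cor(A^{(n)}_1)$ with label $1$. Multiplication by a power of $\pi$ shifts singular numbers and all corners by the same constant vector. So the argument at the start of Step 3 shows that the sum of $s_n$ copies of $\xi_n$, minus $a_n$, is tight. Apply Lemma \ref{lem: tight} to the symmetrization of $\xi_n$. We obtain integers $x_n$ such that $s_n\PP(\xi_n\ne x_n)$ is bounded. For large $n$ the sum then equals $s_nx_n$ with probability bounded below, so $a_n-s_nx_n$ is bounded. Pass to a subsequence on which it is constant, and apply Theorem \ref{thm: main} to the matrices $\pi^{-x_n}A^{(n)}_s$.
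\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: gaussian}]
Fix $k$, and consider the product in $G_k$ that defines $\cR^k$. By the proof of Lemma \ref{lem: elementary}, the corners of one factor are distributed as $\Cor(y)$. This equals $\chi$, except in the exceptional case of type $C$, where it is $-e_j$ if $c\in\pp$ and $0$ otherwise. So the corners of the product at time $\tau$ have independent coordinates. The $j$th is a difference of independent Poisson variables with means $\tau q^j$ and $\tau q^{\beta-j}$. These satisfy the stated central limit theorem.

Almost every $\kappa\in K$ can be written $nb^-$ with $n\in N$ and $b^-\in B^-$. Then
\[
\Cor(\kappa\pi_\la)-\la=\Cor(\pi_{-\la}b^-\pi_\la),
\]
which by (F1) stays bounded as $\la$ ranges over $\cS_k$. So the difference between the singular numbers and the corners of the product is tight in $\tau$, and the central limit theorem holds for $\cR^k$. The bound \eqref{eq: approx} is uniform in time, so it holds for $\cR$ as well. Finally, the three vectors $(q^j-q^{\beta-j})_{j\ge1}$ are pairwise not proportional.
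\end{proof}

We close with two questions that the method leaves open.

\begin{enumerate}
\item The proofs above determine the law of $\cR(\tau)$ at the wall through its corners, and \eqref{eq: approx} approximates it with exponentially small error. Is there a closed formula for the law of the smallest singular number $\cR_1(\tau)$, comparable to the type $A$ formulas of \cite{VPlocal}?
\item Invariance under $K$ is used at every stage. Do the same three processes appear for natural symplectic or orthogonal products that are not invariant, as the results of \cite{NVP,Lvov} in type $A$ suggest?
\end{enumerate}

\end{document}
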